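# Understanding and Constructing Benign Landscapes for Distribution-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The success of gradient methods is often attributed to a benign loss landscape, one with no spurious local minima and no spurious valleys. However, the known guarantees for nonlinear models typically restrict the input distribution, let the model grow with the dataset, or concern functions that a small linear model already represents. We determine how many parameters a model of *any* architecture needs for its logistic loss to be benign under *every* distribution labeled by a class $\mathcal C$. The answer is $\sqrt{2\,\mathrm{dc}(\mathcal C)}$ up to an additive $3$, where $\mathrm{dc}(\mathcal C)$ is the least dimension of a linear model for $\mathcal C$. For the lower bound, we show that a generic parameter is a trap for some realizable distribution unless the first two derivatives of the model at that parameter, together with its predicted label, already separate every concept linearly. Therefore, no architecture of polynomial size is benign for read-once DNFs, and no piecewise analytic network of any size is benign for intersections of two halfplanes. For the upper bound, we construct an analytic model that attains the square-root saving with the optimal leading constant.

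## 1 Introduction

Understanding loss landscapes is central to understanding why local search succeeds in non-convex learning. For linear networks and low-rank recovery, all local minima are global under suitable conditions [2, 10, 12]. For sufficiently wide networks, the loss can be decreased to its infimum along a continuous path [17, 23]. Such results suggest that a well-designed architecture might remove the obstacles to optimization while learning features that no fixed representation of comparable size provides.

However, spurious local minima have been found in many specific architectures [1, 7, 20, 27]. These findings leave room for a better design. Meanwhile, Feldman, Kamath and Srebro [8] asked whether the advantage of deep learning over linear models must depend on the input distribution. Recent separations show that, for learning algorithms, it need not [3, 18, 28]. Together, the two lines of work raise the corresponding question about landscapes:

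> *Which concept classes admit a small model whose landscape is benign under every input distribution, and how much smaller than a linear model can it be?*

To answer it, we allow arbitrary parameterized models and require the labels to be noiseless. Let $p^*(\mathcal C)$ be the least number of parameters of a benign model for $\mathcal C$, and let $\mathrm{dc}(\mathcal C)$ be its dimension complexity (Sec. 3).

**Theorem 1.1.** *For every nonempty concept class $\mathcal C$ on a finite domain,*
$$\sqrt{2\,\mathrm{dc}(\mathcal C)}-\tfrac32\;<\;p^*(\mathcal C)\;<\;\sqrt{2\,\mathrm{dc}(\mathcal C)}+3 .$$

First, we find that descent can be guaranteed only when the necessary features are *already present*. If the predicted label and the first two derivatives of the model do not linearly separate the target, then reweighting the examples turns the current parameter into a spurious local minimum (Theorem 4.1). This minimum attracts an open set of initializations. For analytic models it also lies in a spurious valley. Hence every benign model with $p$ parameters contains a linear model for $\mathcal C$ with at most $\binom{p+2}{2}$ features (Corollary 4.3).

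Second, we show that the quadratic gap is real. We store the features of a linear model in the *curvature* of a small quadratic term, and use two further parameters to accumulate progress (Theorem 5.1).

## 2 Related Work

**On Spurious Minima and Valleys.** The closest work is that of Venturi, Bandeira and Bruna [23]. For one-hidden-layer networks with unrestricted labels, they relate the absence of spurious valleys under all distributions to the dimension of the space spanned by the neurons. Spurious local minima are constructed for particular networks in [1, 7, 20, 27], and for general conic approximation schemes with unrealizable labels in [6]. Choosing residuals orthogonal to derivatives of the model is a technique from this literature, for example [7]. In contrast, our labels come from a prescribed class, only the input distribution is chosen, and the architecture is arbitrary. To our knowledge, no characterization was known in this setting, even up to polynomial factors. Liang et al. [16] remove bad local minima with a special neuron and a regularizer, whereas we study the unregularized loss.

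**On Learned and Fixed Features.** Dimension complexity, or sign-rank, measures the power of linear models [4, 9, 19]. Karchmer and Malach [11] derive an average-case approximation by random features from distribution-free gradient learning. The separations in [3, 18, 28] show that distribution-free learnability does not imply small dimension complexity. We show that a benign landscape does imply it, with a sharp rate.

**On the Techniques.** Reweighting examples so that the available features lose their advantage comes from boosting [13, 21]. Our dimension count parallels Kuiper's bound $p(p+3)/2$ for tight immersions of $p$-manifolds, whose extremal example is the Veronese map $u\mapsto uu^\top$ [15]. A similar square-root threshold governs Burer–Monteiro factorizations [5, 24]. We use the same map as one part of our construction.

## 3 Preliminaries and Problem Definition

**Notations.** The domain $X$ is finite except in Theorem 4.5, and $\mathcal C\subseteq\{\pm1\}^X$ is nonempty. We set $\operatorname{sgn}(0)=1$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

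**Definition 3.1.** A subspace $V\subseteq\mathbb R^X$ *represents* $f\in\{\pm1\}^X$ if some $g\in V$ has $f(x)g(x)>0$ for all $x$. The *dimension complexity* $\mathrm{dc}(\mathcal C)$ is the least dimension of a subspace that represents every $f\in\mathcal C$.

**Models.** A *model* with $p$ parameters is a continuous map $\Phi:\mathbb R^p\to\mathbb R^X$ that is $C^2$ on some nonempty open set. This includes ReLU networks of any shape. We write $\Phi_x(\theta)$ for the prediction at $x$, and $\Phi_Z(\theta)$ for the predictions on $Z\subseteq X$. A model is *analytic* if it is real-analytic on all of $\mathbb R^p$, as are networks with tanh, softplus and softmax units.

**Objective.** Let $\ell$ be the logistic or the exponential loss. We only use that $\ell$ is smooth and
$$\ell'<0<\ell''\le|\ell'|,\qquad \lim_{z\to\infty}\ell(z)=0. \tag{1}$$
In particular, $|\ell'(z)|\le e^{|z-z'|}|\ell'(z')|$. For a target $f$ and a distribution $D$ on $X$, let
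$$L(\theta)=\mathbb E_{x\sim D}\,\ell\big(f(x)\Phi_x(\theta)\big),\qquad \operatorname{err}(\theta)=\Pr_{x\sim D}\big[\operatorname{sgn}\Phi_x(\theta)\ne f(x)\big].$$

**Definition 3.2.** A local minimum of $L$ is *spurious* if its error is positive. A *spurious valley* is a path component of a sublevel set $\{L\le c\}$ on which the error is everywhere positive. A model is *benign* for $\mathcal C$ if neither occurs for any $f\in\mathcal C$ and any $D$.

If the model can drive the loss to zero, such minima and valleys are suboptimal in the usual sense. A linear model that represents $\mathcal C$ is benign, so $p^*(\mathcal C)\le\mathrm{dc}(\mathcal C)$.

**Generic parameters.** We call $\theta$ *regular* if $\Phi$ is $C^2$ near $\theta$ and, for every $Z\subseteq X$, the Jacobian of $\Phi_Z$ has constant rank near $\theta$. For an analytic model, we call $\theta$ *fiber-regular* if, for every $Z$, this Jacobian attains its maximum rank over $\mathbb R^p$ at every point of the fiber $\Phi_Z^{-1}(\Phi_Z(\theta))$. Fiber-regular points are regular.

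**Lemma 3.3.** *Regular points form an open dense subset of any open set on which $\Phi$ is $C^2$. If $\Phi$ is analytic, almost every point is fiber-regular.*

The proof is given in Appendix B.1.

## 4 Theoretical Understanding of Distribution-Free Landscapes

### 4.1 Generic Parameters Are Traps

We first collect the features present at a regular point $\theta$:
$$V_\theta=\operatorname{span}\big\{\operatorname{sgn}\Phi(\theta),\ \partial_i\Phi(\theta),\ \partial_i\partial_j\Phi(\theta)\ :\ i,j\le p\big\}\subseteq\mathbb R^X .$$
Its dimension is at most $1+p+\binom{p+1}2=\binom{p+2}2$.

**Theorem 4.1.** *Let $\theta$ be regular, let $B=\max_x|\Phi_x(\theta)|$, and suppose that $V_\theta$ does not represent $f$. Then there is a distribution $D$, whose support $Z$ has at most $\binom{p+2}{2}+1$ points, such that:*

*(a) $\theta$ is a local minimum of $L$, and $\operatorname{err}(\theta)\ge 1/(1+e^{2B})$.*

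*(b) From every point in a neighborhood of $\theta$, gradient flow converges to a point with the same predictions on $Z$ as $\theta$.*

*(c) If $\Phi$ is analytic and $\theta$ is fiber-regular, then $\Phi_Z$ is constant on the path component of $\theta$ in $\{L\le L(\theta)\}$. This component is therefore a spurious valley.*

The proof is given in Appendix B.2. Intuitively, we balance the correctly classified examples against the misclassified ones so that the residual is orthogonal to $V_\theta$. This cancels the gradient and the indefinite part of the Hessian. The remaining Gauss–Newton part penalizes every change in the predictions. When the outputs are small, as at a typical initialization, the error at the trap is at least about $1/2$.

For common analytic networks, the valley is also surrounded by a barrier of positive height. Networks built from arithmetic, $\exp$ and $\log$ satisfy the following hypothesis by Wilkie's theorem [26].

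**Proposition 4.2.** *Suppose that $\Phi$ is analytic and definable in an o-minimal structure over the real field. For almost every $\theta$, the distribution in Theorem 4.1 has a further property. For every small enough $r>0$ there is $\delta>0$ such that any path from $\theta$ that moves $\Phi_Z$ by distance $r$ passes through a loss of at least $L(\theta)+\delta$.*

The proof is given in Appendix B.3.

### 4.2 Benign Models Contain Linear Models

**Corollary 4.3.** *Suppose that a model with $p$ parameters has one of the following properties for all $f\in\mathcal C$ and all $D$:*

1. *It has no spurious local minima.*
2. *Gradient flow drives $L$ to zero from almost every initialization.*
3. *It is analytic and has no spurious valleys.*

*Then $\mathrm{dc}(\mathcal C)\le\binom{p+2}{2}$, and hence $p>\sqrt{2\,\mathrm{dc}(\mathcal C)}-3/2$.*

*Proof.* By Lemma 3.3, choose a regular $\theta$, fiber-regular in the third case. By Theorem 4.1, the single space $V_\theta$ represents every $f\in\mathcal C$. Finally, $(p+1)(p+2)<(p+3/2)^2$. ∎

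This proves the lower bound in Theorem 1.1. The second case also gives a positive answer to a strict form of the question in [8]. If gradient flow must succeed from *almost every* initialization, the distribution-free advantage over linear models is at most quadratic.

### 4.3 Limitations of Over-Parameterization

Read-once DNFs on $\{0,1\}^n$ have dimension complexity $2^{\Omega(n^{1/3})}$ [19] and $2^{O(n^{1/3}\log^2n)}$ [14]. Parities have dimension complexity at least $2^{n/2}$ [9]. Then we have:

**Corollary 4.4.** *For read-once DNFs, $2^{\Omega(n^{1/3})}\le p^*\le 2^{O(n^{1/3}\log^2n)}$. For parities, $p^*>\sqrt2\cdot2^{n/4}-3/2$.*

A read-once DNF is the sign of a one-hidden-layer ReLU network with at most $n$ units. Thus no polynomial amount of width, depth, attention or skip connections yields a benign student for these small teachers. On a continuous domain, no finite amount suffices.

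**Theorem 4.5.** *Let $\Phi(\theta,x)$ be continuous on $\mathbb R^p\times\mathbb R^2$ and real-analytic on some nonempty open subset. Then:*

*(a) For some intersection of two halfplanes and some finitely supported distribution, $L$ has a spurious local minimum.*

*(b) For some real-valued teacher with two ReLU units and an output bias, and some finitely supported distribution, the square loss has a local minimum of positive value.*

The proof is given in Appendix B.4.

## 5 A Benign Model of Optimal Size

### 5.1 Storing Features in Curvature

The results in Sec. 4 imply that a model with about $\sqrt{2d}$ parameters must hold almost all of its $d$ features in its second derivatives. We therefore encode the features of $x$ as a traceless symmetric matrix $A_x$ and use the quadratic term $u^\top A_xu$. Every nonzero traceless symmetric matrix has a negative eigenvalue, so this term always offers a direction of negative curvature.

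However, that curvature dominates the Gauss–Newton part of the Hessian only while the quadratic term is small. A small term cannot drive the loss to zero. To overcome this, we add two parameters that encode a position on a tree whose edges are small updates of the linear model. The amplitude of the quadratic term dips in the middle of each edge. Once $u$ is well chosen, this makes the loss concave along the edge, so we can slide to a node and then choose a useful branch.

### 5.2 The Construction

Let $d=\mathrm{dc}(\mathcal C)$ and $m=\lceil\sqrt{2d}\,\rceil\ge2$.

**Features.** Traceless symmetric $m\times m$ matrices form a space of dimension $m(m+1)/2-1\ge d$. Hence there are such matrices $A_x$ and $W_f$, and a number $\gamma\in(0,1]$, with
$$\|A_x\|\le1,\qquad\|W_f\|\le1,\qquad f(x)\langle A_x,W_f\rangle\ge\gamma\qquad(x\in X,\ f\in\mathcal C). \tag{2}$$
Set $\kappa=\gamma/m$, $h=\kappa\gamma/10^4$ and $\eta=\gamma h/4$.

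**Tree.** Consider the rooted tree whose nodes are the finite words over the alphabet $\mathcal C$. A nonempty word $\omega$ also names the unit edge from its parent to $\omega$, and $\bar\omega$ denotes its last letter. Lemma B.2 provides smooth functions $t_\omega:\mathbb R^2\to[0,1]$. The value $t_\omega(s)$ is the fraction of edge $\omega$ that lies between the root and the position encoded by $s$. Define
$$\Psi(s)=h\sum_\omega t_\omega(s)W_{\bar\omega},\qquad \zeta(s)=1-\sum_\omega t_\omega(s)\big(1-t_\omega(s)\big).$$
At most one $t_\omega(s)$ is fractional, so $\zeta\in[3/4,1]$. For $u$ in the open unit ball $\mathbb B\subset\mathbb R^m$, let
$$\widetilde M(s,u)=\Psi(s)+\eta\,\zeta(s)\,uu^\top .$$

**Analytic model.** Whitney's approximation theorem [25] states that a smooth map on an open subset of Euclidean space can be approximated by an analytic map, together with its derivatives up to any fixed order, within any positive continuous tolerance. We can thus choose an analytic map $M=\widetilde M+E$ on $\mathbb R^2\times\mathbb B$ with
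$$\|E\|,\ \ \|D_uE\|_{\rm op},\ \ \|D_u^2E\|_{\rm op}\ \le\ \eta^2(1-|u|)^2. \tag{3}$$
The model is
$$\Phi_x(s,z)=\Big\langle A_x,\ M\big(s,\,z/\sqrt{1+|z|^2}\big)\Big\rangle,\qquad (s,z)\in\mathbb R^2\times\mathbb R^m. \tag{4}$$

**Theorem 5.1.** *The model (4) is analytic and has $m+2<\sqrt{2d}+3$ parameters. For every $f\in\mathcal C$ and every $D$:*

*(a) The Hessian of $L$ has a negative eigenvalue at every critical point.*

*(b) From every $\theta_0$ there is a continuous path in $\{L\le L(\theta_0)\}$ along which $f(x)\Phi_x\to\infty$ for all $x\in X$.*

*In particular, the model is benign for $\mathcal C$, and $\inf L=0$.*

The proof is given in Appendix B.5. This completes Theorem 1.1, and shows that cases 1 and 3 of Corollary 4.3 are each tight. Analyticity cannot be dropped from case 3:

**Proposition 5.2.** *For every finite $X$, some $C^\infty$ model with two parameters has no spurious valleys for any labeling and any distribution.*

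The proof is given in Appendix B.6. By Corollary 4.3, this model has spurious local minima once $|X|>6$.

## 6 Conclusions

We characterized the size of distribution-free benign landscapes up to an additive constant. The features that such a landscape needs must be present, to second order, at every generic parameter. Nonlinear parameterization can therefore save a square root over linear models, and no more. For classes of superpolynomial dimension complexity, a guarantee for gradient flow on a polynomial-size model must restrict the distribution or allow failure on an open set of initializations.

---

# Appendix

## A Limitations and Future Directions

Our results count parameters. The model in Sec. 5 shows that the lower bound is sharp, but it is badly conditioned and offers no saving in running time. We do not know whether its size can be matched when gradient flow itself must succeed, as in case 2 of Corollary 4.3.

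Moreover, we do not bound the volume of the basins in Theorem 4.1 or the height of their barriers. The lower bound is therefore compatible with learning that succeeds with high probability from a random initialization. It also uses a scalar output and a loss with positive second derivative. Regularized and vector-valued objectives are left for future work.

## B Proofs for Theoretical Results

We use the constant rank theorem in the following form. If a $C^2$ map has constant rank $k$ near a point, then the point has arbitrarily small open neighborhoods $U$ whose image $N$ is an embedded $k$-dimensional $C^2$ submanifold. The map $U\to N$ is a submersion, and hence is open.

### B.1 Proof for Lemma 3.3

Rank is lower semicontinuous. In any nonempty open set, it is therefore constant near a point where it is largest. Thus, for each $Z$, the points of locally constant rank form an open dense set. There are finitely many $Z$, which proves the first claim.

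Now let $\Phi$ be analytic, fix $Z$, and let $k$ be the maximum rank of $\Phi_Z$. The case $k=0$ is trivial. Otherwise, choose $Y\subseteq Z$ with $|Y|=k$ such that $\Phi_Y$ has rank $k$ somewhere. By analyticity it has rank $k$ almost everywhere, so preimages of null sets under $\Phi_Y$ are null. By Sard's theorem, $\Phi_Y(\theta)$ is then a regular value of $\Phi_Y$ for almost every $\theta$. The fiber of $\Phi_Z$ through such a $\theta$ lies in the fiber of $\Phi_Y$, so $\Phi_Z$ has rank $k$ on all of it. ∎

### B.2 Proof for Theorem 4.1

We first prove a lemma for general pointwise losses.

**Lemma B.1.** *Let $\theta$ be regular and $v=\Phi(\theta)$. For each $x$, let $\ell_x$ be a $C^2$ function with $\ell_x''>0$ and $\ell_x'(v_x)\neq0$, and put $\sigma(x)=-\operatorname{sgn}\ell'_x(v_x)$. Let $V\subseteq\mathbb R^X$ be a subspace that contains all $\partial_i\Phi(\theta)$ and $\partial_i\partial_j\Phi(\theta)$ and does not represent $\sigma$. Then there is a distribution $D$, whose support $Z$ has at most $\dim V+1$ points, such that $\theta$ is a local minimum of $L=\mathbb E_D\,\ell_x(\Phi_x)$. The gradient flow statement in Theorem 4.1(b) and the constancy statement in Theorem 4.1(c) also hold for this $L$.*

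*Proof.* **Choosing the weights.** Consider the functionals $g\mapsto\sigma(x)g(x)$ on $V$. If their convex hull missed $0$, a separating hyperplane would give a $g\in V$ that represents $\sigma$. By Carathéodory's theorem, there is thus a distribution $\mu$, with support $Z$ of size at most $\dim V+1$, such that
$$\sum_{x\in Z}\mu(x)\sigma(x)g(x)=0\qquad\text{for all } g\in V. \tag{5}$$
Set $D(x)\propto\mu(x)/|\ell_x'(v_x)|$. Then
$$\sum_{x\in Z}D(x)\,\ell_x'(v_x)\,g(x)=0\qquad\text{for all } g\in V. \tag{6}$$

**Local minimality.** Let $k$ be the rank of $\Phi_Z$ near $\theta$. If $k=0$, then $\Phi_Z$ and $L$ are locally constant, and both (7) below and the gradient flow statement are trivial.

Otherwise, take $U\ni\theta$ and $N=\Phi_Z(U)$ from the constant rank theorem. Choose $P\in\mathbb R^{p\times k}$ such that $n(a)=\Phi_Z(\theta+Pa)$ has injective derivative at $0$. Then $n$ is a local $C^2$ parameterization of $N$ around $v_Z$.

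Let $H(a)=L(\theta+Pa)$ and $q_x=P^\top\nabla\Phi_x(\theta)$. By (6), $\nabla H(0)=0$. Moreover,
$$\nabla^2H(0)=\sum_{x\in Z}D(x)\ell_x''(v_x)\,q_xq_x^\top+P^\top\Big(\sum_{x\in Z}D(x)\ell_x'(v_x)\nabla^2\Phi_x(\theta)\Big)P .$$
The second term vanishes by (6). The first is positive definite, because its coefficients are positive and the $q_x$ span $\mathbb R^k$. Hence $H$ is strongly convex near its minimizer $0$.

After shrinking $U$, we have $L=H\circ\pi$ on $U$, where $\pi=n^{-1}\circ\Phi_Z$ is a submersion. Consequently,
$$\theta'\in U\ \text{ and }\ \Phi_Z(\theta')\ne v_Z\quad\Longrightarrow\quad L(\theta')>L(\theta). \tag{7}$$
Since $L$ depends only on $\Phi_Z$, the point $\theta$ is a local minimum.

**Gradient flow.** The function $H$ is strongly convex near $0$, and the $k$ singular values of the Jacobian of $\pi$ are bounded below near $\theta$. Thus $|\nabla L|^2\ge c\,(L-L(\theta))$ on a ball around $\theta$, for some $c>0$. Along the flow $\theta_t$ in this ball, while $L(\theta_t)>L(\theta)$,
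$$\frac{d}{dt}\sqrt{L(\theta_t)-L(\theta)}=-\frac{|\nabla L(\theta_t)|^2}{2\sqrt{L(\theta_t)-L(\theta)}}\le-\frac{\sqrt c}{2}\,|\dot\theta_t| .$$
The trajectory in the ball therefore has length at most $2\sqrt{(L(\theta_0)-L(\theta))/c}$. If $\theta_0$ is close enough to $\theta$, the flow stays in the ball and converges. Its excess loss decays at least as fast as $e^{-ct}$, so by (7) the limit has predictions $v_Z$.

**Valleys.** Let $\theta$ be fiber-regular and $\mathcal F=\Phi_Z^{-1}(v_Z)$. Call a point of $\mathcal F$ *trapped* if it has an open neighborhood on which $L>L(\theta)$ outside $\mathcal F$. By (7), $\theta$ is trapped. By definition, the trapped points form a relatively open subset of $\mathcal F$.

They also form a closed set. Let $\theta''\in\mathcal F$ be a limit of trapped points. The rank is maximal at $\theta''$, and hence constant nearby. Take $U''\ni\theta''$ and $N''=\Phi_Z(U'')$ from the constant rank theorem. Choose a trapped point in $U''$ with a witnessing neighborhood $U'\subseteq U''$. Then $\Phi_Z(U')$ is an open neighborhood of $v_Z$ in $N''$. Its preimage in $U''$ is a neighborhood of $\theta''$, and each point of that preimage has the same predictions on $Z$ as some point of $U'$. So $\theta''$ is trapped.

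For any path from $\theta$ in $\{L\le L(\theta)\}$, the set of times at which it is at a trapped point is thus nonempty, open and closed. The path never leaves $\mathcal F$. ∎

*Proof of Theorem 4.1.* Apply Lemma B.1 with $\ell_x(z)=\ell(f(x)z)$ and $V=V_\theta$. Here $\sigma=f$, so only the error bound remains. Taking $g=\operatorname{sgn}v$ in (5) shows that the misclassified and the correctly classified points each have $\mu$-mass $1/2$. By (1), any two of the factors $|\ell_x'(v_x)|$ have ratio at most $e^{2B}$. Hence $\operatorname{err}(\theta)\ge e^{-2B}(1-\operatorname{err}(\theta))$. ∎

### B.3 Proof for Proposition 4.2

Fix $Z$, and let $k$ and $Y$ be as in Appendix B.1. If $k=0$, the predictions never move. Otherwise, $S=\Phi_Z(\mathbb R^p)$ is definable, and by Sard's theorem it has dimension $k$.

We use two facts from [22]. A definable set is a finite disjoint union of cells, each of which is a locally closed topological manifold. The frontier of a nonempty definable set has smaller dimension than the set.

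Let $S'$ be the union of the cells of $S$ of dimension below $k$ and the frontiers of all its cells. Then $\dim S'<k$, so the projection of $S'$ to $\mathbb R^Y$ is null. Hence almost every $\theta$ is fiber-regular and has $v_Z=\Phi_Z(\theta)\notin S'$, simultaneously for all $Z$.

Near such a $v_Z$, the set $S$ coincides with a single $k$-dimensional cell. By invariance of domain, $\Phi_Z(U)$ is a neighborhood of $v_Z$ in $S$, where $U$ is as in (7). For small $r$, the set $\{v'\in S:|v'-v_Z|=r\}$ is therefore compact and contained in $\Phi_Z(U)$. By (7), the loss on this set is at least $L(\theta)+\delta$ for some $\delta>0$. Every path in the statement meets it. ∎

### B.4 Proof for Theorem 4.5

Choose an open set $U$ and an open disc $O$ such that $\Phi$ is analytic and $\operatorname{sgn}\Phi$ is constant on $U\times O$. Translate the plane so that $O$ is centered at $0$. Let $f(x)=1$ exactly when $x_1>0$ and $x_2>0$.

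Take a dense sequence in $O$ that avoids the axes, and let $X_j$ consist of its first $j$ points. By Lemma 3.3 and Baire's theorem, some $\theta\in U$ is regular for the restriction of the model to every $X_j$. Let $V$ be the finite-dimensional space of analytic functions on $O$ spanned by $1$ and the first and second parameter derivatives of $\Phi$ at $\theta$.

We claim that $V$ fails to represent $f$ on some $X_j$. Otherwise, choose a representing $g_j\in V$ of unit norm for each $j$, and pass to a subsequential limit $g\neq0$. By density, $g\ge0$ on the first open quadrant of $O$, and $g\le0$ on the other three.

Let $a\ge0$ be the least integer such that $\partial_{x_1}^ag$ is not identically zero on the vertical diameter of $O$. It exists because $g$ is analytic and nonzero. This derivative has only isolated zeros on the diameter. At every other point of the diameter, $g$ changes sign across it exactly when $a$ is odd. The upper half of the diameter forces $a$ to be odd, and the lower half forces $a$ to be even. This contradiction proves the claim.

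Part (a) now follows from Theorem 4.1 on $X_j$. For part (b), use the teacher
$$y(x)=K\big(\delta-\max(0,-x_1)-\max(0,-x_2)\big),$$
where $\delta>0$ is smaller than the absolute value of every coordinate of every point in $X_j$. For large $K$, we have $f(x)(y(x)-\Phi(\theta,x))>0$ on $X_j$. Lemma B.1 applies with $\ell_x(z)=(z-y(x))^2$ and $\sigma=f$. All residuals at $\theta$ are nonzero, so the loss is positive. ∎

### B.5 Proof for Theorem 5.1

We first construct the tree coordinates, for any finite alphabet. Below, monotone motion may include pauses.

**Lemma B.2.** *There is a locally finite family of smooth functions $t_\omega:\mathbb R^2\to[0,1]$, indexed by the nonempty words, with the following properties.*

*(i) For each $s$, the words with $t_\omega(s)>0$ are the nonempty prefixes of a single, possibly empty, word. All but the longest have $t_\omega(s)=1$. Thus $s$ encodes a point $\tau(s)$ of the tree.*

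*(ii) If $\tau(s)$ is inside an edge, then for either endpoint there is a path from $s$ along which $\tau$ moves monotonically to that endpoint.*

*(iii) If $\tau(s)$ is a node, then for every infinite ray leading from it away from the root there is a path from $s$ along which $\tau$ traverses that ray monotonically.*

*Proof.* Let $I_\emptyset=\mathbb R$. For each nonempty $\omega$, choose compact intervals $I_\omega\subset\operatorname{int}J_\omega$ of positive length. Choose them so that the intervals $J$ of siblings are disjoint and lie in the interval $I$ of their parent.

Let $\chi_\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ exactly on $I_\omega$, zero outside $J_\omega$, and monotone on each side of $I_\omega$. Let $\beta:\mathbb R\to[0,1]$ be smooth and nondecreasing, zero on $(-\infty,0]$, and equal to $1$ exactly on $[1,\infty)$. Writing $|\omega|$ for the length of a word, put
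$$t_\omega(s)=\beta(s_1-|\omega|)\,\chi_\omega(s_2).$$
Only words with $|\omega|<s_1$ can contribute, so the family is locally finite. Siblings have disjoint supports. If a child of a nonempty word $\omega$ has positive value, then $t_\omega=1$. This proves (i).

For (ii), suppose that $0<t_\omega(s)<1$. To reach the parent, decrease $s_1$ to $|\omega|$. To reach $\omega$, first decrease $s_1$ to $|\omega|+1$ if it is larger. Then move $s_2$ into $I_\omega$, and finally increase $s_1$ to $|\omega|+1$.

For (iii), let $\tau(s)=\omega$. Moving $s_1$ to $|\omega|+1$ does not change $\tau$, and neither does then moving $s_2$ within $I_\omega$. Move $s_2$ to a common point of the nested intervals $I$ along the ray, and let $s_1\to\infty$. ∎

*Proof of Theorem 5.1.* The map $z\mapsto z/\sqrt{1+|z|^2}$ is an analytic diffeomorphism onto $\mathbb B$, so we work in the coordinates $(s,u)$. Fix $f$ and $D$. For a matrix $R$, define
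$$F(R)=\mathbb E_D\,\ell\big(f(x)\langle A_x,R\rangle\big),\qquad G(R)=\mathbb E_D\,\big|\ell'\big(f(x)\langle A_x,R\rangle\big)\big|,\qquad \Xi(R)=\nabla F(R).$$
Then $L=F\circ M$. We also write $\widetilde L=F\circ\widetilde M$. By (1) and (2),
$$\gamma G\le\|\Xi\|\le G,\qquad 0\preceq\nabla^2F\preceq G\cdot\mathrm{Id},\qquad G(R')\le e^{\|R'-R\|}G(R). \tag{8}$$
The first inequality follows from $\langle\Xi,W_f\rangle\le-\gamma G$.

Fix any starting point $(s_0,u_0)$. Let $M_0=M(s_0,u_0)$, and let $L_0$, $G_0$ and $\Xi_0$ be the values of $F$, $G$ and $\Xi$ at $M_0$. Put $\zeta_0=\zeta(s_0)$.

The matrix $\Xi_0$ is symmetric and traceless. If its least eigenvalue is $-\lambda$, then $\Xi_0+\lambda I\succeq0$, and
$$\|\Xi_0\|\le\|\Xi_0+\lambda I\|\le\operatorname{tr}(\Xi_0+\lambda I)=m\lambda .$$
Hence there is a unit vector $\xi$ with
$$\xi^\top\Xi_0\,\xi\le-\kappa G_0. \tag{9}$$

**Local estimates.** By (8), $G\le2G_0$ within distance $1/2$ of $M_0$. If $\tau(s)$ and $\tau(s_0)$ lie on a common closed edge, then for every $u\in\mathbb B$ both $M(s,u)$ and $\widetilde M(s,u)$ are within $h+2\eta+2\eta^2\le2h$ of $M_0$. At these matrices,
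$$G\le2G_0,\qquad\|\Xi-\Xi_0\|\le4hG_0. \tag{10}$$

Now keep $s=s_0$, and let $u(\alpha)$ be a curve in $\mathbb B$ with $|u'|,|u''|\le1$. The matrix $Q=uu^\top$ satisfies $\|Q'\|\le2$ and $\|Q''\|\le4$. By (3), $\|E'\|\le\eta^2$, $\|E''\|\le2\eta^2$ and $\|M'\|\le3\eta$. Along the curve,
$$L'=\langle\Xi,M'\rangle,\qquad L''=\langle\Xi,M''\rangle+\nabla^2F[M',M'].$$
Using (8), (10) and $\eta\le h/4\le\kappa/(4\cdot10^4)$, we obtain
$$\big|L'-\eta\zeta_0\langle\Xi_0,Q'\rangle\big|\le(8h+2\eta)\eta G_0\le\frac{\eta\kappa G_0}{100}, \tag{11}$$
$$\big|L''-\eta\zeta_0\langle\Xi_0,Q''\rangle\big|\le(16h+22\eta)\eta G_0\le\frac{\eta\kappa G_0}{100}. \tag{12}$$
On a line in direction $\xi$ we have $Q''=2\xi\xi^\top$. By (9), (12) and $\zeta_0\ge3/4$,
$$\partial_\xi^2L(s_0,u)\le-\eta\kappa G_0\qquad\text{for all }u\in\mathbb B. \tag{13}$$
Since $(s_0,u_0)$ was arbitrary, this proves (a). We build the path for (b) in three steps.

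**Step 1: adjusting $u$.** Let $\rho=(1+|u_0|)/2\in[1/2,1)$, and let $B_\rho$ be the closed ball of radius $\rho$ centered at the origin. Choose the sign of $\xi$ so that $\partial_\xi L(s_0,u_0)\le0$, and move a distance $1-\rho$ in that direction. The segment stays in $B_\rho$. By (13), the loss decreases along it by at least
$$\Delta=\eta\kappa G_0(1-\rho)^2/2 .$$

Let $\mathcal K$ be the component of $\{u\in B_\rho:L(s_0,u)<L_0\}$ that contains the endpoint. It is relatively open in $B_\rho$ and path-connected. Let $u_1$ minimize $L(s_0,\cdot)$ over its closure. Then $L(s_0,u_1)\le L_0-\Delta$, so $u_1\in\mathcal K$. We continue the path inside $\mathcal K$ to $u_1$.

The point $u_1$ is a local minimum on $B_\rho$, so (13) forces $|u_1|=\rho$. Put $e=u_1/\rho$, and choose a unit vector $w\perp e$ with $\xi\in\operatorname{span}(e,w)$. Write
$$a=e^\top\Xi_0e,\qquad b=w^\top\Xi_0w,\qquad c=e^\top\Xi_0w .$$
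Along the circle $u(\alpha)=\rho(e\cos\alpha+w\sin\alpha)$, at $\alpha=0$, we have
$$L'=0,\qquad L''\ge0,\qquad\langle\Xi_0,Q'\rangle=2\rho^2c,\qquad\langle\Xi_0,Q''\rangle=2\rho^2(b-a).$$
Since $2\rho^2\zeta_0\ge3/8$, inequalities (11) and (12) give $|c|\le\kappa G_0/30$ and $b\ge a-\kappa G_0/30$. By (9),
$$-\kappa G_0\ge\xi^\top\Xi_0\xi\ge\min(a,b)-|c|\ge a-\kappa G_0/15 .$$
As $\rho^2\ge1/4$, it follows that
$$u_1^\top\Xi_0u_1=\rho^2a\le-\kappa G_0/5. \tag{14}$$

From now on we fix $u=u_1$ and put $Q_1=u_1u_1^\top$. Whenever $M$ and $\widetilde M$ are within $1/2$ of $M_0$, (3) and (8) give
$$|L-\widetilde L|\le2G_0\eta^2(1-\rho)^2\le\Delta/2. \tag{15}$$
In particular, $\widetilde L(s_0,u_1)\le L_0-\Delta/2$. In this range, any continuation along which $\widetilde L$ does not increase stays in $\{L\le L_0\}$.

**Step 2: reaching a node.** Skip this step if $\tau(s_0)$ is a node. Otherwise it lies inside an edge $\omega$. As a function of the position $t\in[0,1]$ on that edge,
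$$\widetilde M=\text{const}+htW_{\bar\omega}+\eta(1-t+t^2)Q_1 .$$
By (8), (10) and (14),
$$\frac{d^2\widetilde L}{dt^2}\le2G_0(h+\eta)^2+2\eta\Big(-\frac{\kappa G_0}{5}+4hG_0\Big)<0 .$$
The last inequality uses $\eta\le h/4$, $h^2=4\eta\kappa/10^4$ and $h\le\kappa/10^4$. Thus $\widetilde L$ is concave on the edge, and is nonincreasing from the current position toward one of the endpoints. We move there by Lemma B.2(ii). By (15), the path stays in $\{L\le L_0\}$.

**Step 3: following the target.** By Lemma B.2(iii), follow the ray that repeatedly appends the letter $f$. After a distance $t$ along it,
$$\widetilde M(t)=\widetilde M(0)+htW_f+\eta(\zeta-1)Q_1 ,$$
where $\zeta$ is $1$-Lipschitz in $t$. By (2), every margin $f(x)\langle A_x,\widetilde M(t)\rangle$ increases at rate at least $h\gamma-\eta=3h\gamma/4$. In particular, $\widetilde L$ decreases.

For $t\le4/\gamma$, both $M$ and $\widetilde M$ are within $2h+4h/\gamma+\eta\le1/2$ of $M_0$. Hence (15) gives $L\le L_0$.

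For $t\ge4/\gamma$ and every $x\in X$,
$$f(x)\langle A_x,M(t)\rangle\ \ge\ f(x)\langle A_x,M_0\rangle-2h-\eta^2+\tfrac34h\gamma t\ \ge\ f(x)\langle A_x,M_0\rangle .$$
So $L\le L_0$ here as well, and all margins tend to infinity. This proves (b). ∎

### B.6 Proof for Proposition 5.2

Apply Lemma B.2 to the alphabet $\{\pm e_x:x\in X\}$ of signed coordinate vectors in $\mathbb R^X$, and set $\Phi(s)=\sum_\omega t_\omega(s)\,\bar\omega$. Along an edge only one prediction changes, so the loss is monotone on each edge. From any point, Lemma B.2(ii) therefore gives a path to a node along which the loss does not increase. By Lemma B.2(iii), continue along the ray that cycles through the letters $f(x)e_x$. No margin decreases along this ray, and all margins tend to infinity. Hence every path component of every sublevel set contains a point with zero error. ∎
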